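# On the running time of constrained nonlinear least-squares: sharp conditional exponents for quadratic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluation complexity ignores the work done between evaluations. We study the total running time needed to find approximate critical points of least-squares problems with explicitly given quadratic residuals and constraints, allowing any factor polynomial in the input length. Our lower bounds apply to every randomized algorithm. They assume the randomized strong exponential time hypothesis, indistinguishability obfuscation and injective pseudorandom generators. Under these assumptions, the optimal exponent of $1/\epsilon$ is $4/3$ for unconstrained problems. For linear least-squares with quadratic equality constraints and a feasible starting point, it is $2$ if one seeks a scaled KKT point with dual accuracy $\epsilon$ and primal accuracy $\epsilon^a$, $a\ge2$. For the termination test of the target-following method of Cartis, Gould, and Toint, it is $(4+a)/3$ for $0<a\le2$. Hence, under the same assumptions, nonlinear constraints do increase the cost of finding critical points, and methods of order four or more cannot be implemented at their evaluation complexity.

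**Key words.** worst-case analysis, least-squares problems, constrained nonlinear optimization, fine-grained complexity, high-order methods

**AMS subject classifications.** 68Q17, 68Q25, 90C26, 90C30, 90C60

## 1. Introduction

The worst-case theory of smooth nonconvex optimization mostly counts evaluations. A gradient of norm at most $\epsilon$ is reached with $O(\epsilon^{-3/2})$ evaluations by cubic regularization (Nesterov and Polyak (2006)), and with $O(\epsilon^{-(p+1)/p})$ evaluations by methods of order $p$ (Birgin et al. (2017)). Both counts are optimal (Carmon et al. (2020)). For general constraints, Cartis, Gould, and Toint (2015) solve a sequence of least-squares problems and obtain the bound $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$, where $\epsilon_p$ and $\epsilon_d$ are the primal and dual tolerances. Taking $\epsilon_d=\epsilon_p^{2/3}$, they conclude that constraints leave the order of complexity unchanged.

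Subproblem solution is free in these counts. This matters particularly for least-squares and constrained problems. If the residuals and constraints are quadratic, one evaluation of their values, gradients and individual Hessians reveals the whole problem, and all of the work remains to be done.

Existing lower bounds do not determine this work. Oracle bounds, including the recent $\Omega(\epsilon^{-2})$ bound of Hamaguchi, Marumo, and Takeda (2026) for projections, depend on hiding the data. For explicit problems, a series of hardness results gives evidence against algorithms polynomial in $\log(1/\epsilon)$: see Hubáček and Yogev (2017), Fearnley et al. (2021, 2024), Babichenko and Rubinstein (2021), and Hollender and Zampetakis (2023), as well as the related results of Ahmadi and Hall (2026) for polynomials. To our knowledge, none of them identifies the optimal power of $1/\epsilon$. In the other direction, Hinder (2018) attains the exponent $4/3$ for unconstrained functions with Lipschitz third derivatives, at the cost of a polynomial factor in the dimension.

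In this paper we determine the exponents for quadratic data, under two standard hardness assumptions stated in section 2. With $\epsilon_d=\epsilon$ and $\epsilon_p=\epsilon^a$, and with a feasible starting point in the constrained cases, the results are as follows.

| Problem and termination test | Exponent of $1/\epsilon$ in the running time |
|---|---|
| no constraints, small gradient | $4/3$ |
| equality constraints, target-following test, $0<a\le2$ | $(4+a)/3$ |
| equality constraints, scaled KKT test, $a\ge2$ | $2$ |
| equality constraints, scaled KKT test, $0<a<2$ | between $1+a/2$ and $(4+a)/3$ |

The lower bounds are the main contribution. The third row says that, when accurate feasibility is required, complete knowledge of the problem gives no better exponent than a first-order method. For the choice $a=3/2$ of Cartis, Gould, and Toint (2015), the last row gives an exponent of at least $7/4$ in $1/\epsilon_d$.

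All the lower bounds come from one unconditional reduction. It encodes a verifiable computation of $T$ steps in a problem whose size is polynomial in $\log T$ and in the description of one step. Every approximate critical point, including saddle points, then yields the end of the computation or a failure of its verification. The essential property is that the objective's range exceeds the gradient tolerance by a factor of only $T$, up to that polynomial.

Section 2 states the problems and assumptions. Section 3 encodes the computation in a smooth function, and section 4 converts this function into quadratic constraints. Matching algorithms are given in section 5, and section 6 concludes.

## 2. Problems and assumptions

### 2.1. Three termination tests

Norms are Euclidean or induced by the Euclidean norm. A polynomial map of degree at most two is *normalized* if its coefficients are rational and form a vector of norm at most one.

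In the unconstrained problem, a normalized map $r$ is given, and we seek a rational $x\in\mathbb R^n$ such that

$$\|\nabla\phi(x)\|\le\epsilon,\qquad \phi(x)\stackrel{\rm def}{=}\tfrac12\|r(x)\|^2. \tag{2.1}$$

The constrained problem is

$$\min_{x\in\mathbb R^n} f(x)\stackrel{\rm def}{=}\tfrac12\|Ax-b\|^2\quad\text{subject to}\quad c(x)=0, \tag{2.2}$$

where the map $(Ax-b,c(x))$ is normalized and $c(0)=0$. Let $J$ be the Jacobian of $c$. The *scaled KKT test* is

$$\|c(x)\|\le\epsilon_p,\qquad \|\lambda\nabla f(x)+J(x)^Ty\|\le\epsilon_d\|(\lambda,y)\|\quad\text{for some }(\lambda,y)\ne0. \tag{2.3}$$

It accepts both Phase 2 outcomes (3.26) and (3.27) of Cartis, Gould, and Toint (2015), and every unscaled approximate KKT point. When their algorithm stops in Phase 2, with its parameter $\delta$ set to $1/2$, it has found a pair $(x,t)$ satisfying the stronger *target-following test*

$$\tfrac12\epsilon_p<\|r(x,t)\|\le\epsilon_p,\qquad \|(f(x)-t)\nabla f(x)+J(x)^Tc(x)\|\le\epsilon_d\|r(x,t)\|, \tag{2.4}$$

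where $r(x,t)=(f(x)-t,c(x))$.

Fix a rational $a>0$, and let $\epsilon_d=\epsilon<1$ and $\epsilon_p=\epsilon^a$ both be powers of two. Let $\ell$ be the bit length of the input, including the tolerances. The *exponent* of a problem is the infimum of the $\gamma\ge0$ for which some randomized algorithm solves every instance, with probability at least $2/3$, in $\mathrm{poly}(\ell)\,\epsilon^{-\gamma}$ bit operations. We denote the exponents of (2.1), (2.3) and (2.4) by $\gamma_{\rm LS}$, $\gamma_{\rm KKT}(a)$ and $\gamma_{\rm TF}(a)$.

All three problems have verifiable solutions of polynomial bit length (see section 5), so the exponents vanish if P = NP. Some hardness assumption is therefore needed. We use the following two.

**AS1.** For every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**AS2.** There exist an indistinguishability obfuscator and an injective pseudorandom generator $\mathsf G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, both secure against circuits of polynomial size.

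AS1 is the randomized form of the strong exponential time hypothesis (Impagliazzo and Paturi (2001)). In AS2, two distributions are *indistinguishable* if circuits of size polynomial in $\kappa$ tell them apart with advantage only $\kappa^{-\omega(1)}$. The generator runs in polynomial time and maps a uniform string to one indistinguishable from uniform. The obfuscator is a randomized polynomial-time map from circuits to equivalent circuits, whose outputs on equivalent circuits of equal size are indistinguishable. Jain, Lin, and Sahai (2021) construct obfuscators from well-studied assumptions, and any one-way permutation yields an injective generator.

### 2.2. Following a verifiable line

We use AS1 and AS2 only through one discrete problem. It is a version of the sink-of-verifiable-line problem of Bitansky, Paneth, and Rosen (2015), relaxed as in Choudhuri et al. (2019).

Let $T=2^D$. A *state* is a string $z\in\{0,1\}^k$ whose first $D+1$ bits encode an integer, its *stamp*. An instance of LINE consists of a circuit $V$ that declares states valid or invalid, a successor circuit $S$ that raises the stamp by one, and a valid state $z_0$ with stamp $0$. A *solution* is any of the following:

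- a valid state with stamp $T$;
- a valid state $z$ with stamp less than $T$ such that $S(z)$ is invalid;
- two different valid states with the same stamp.

Let $N\ge k$ be the length of the instance. Iterating $S$ finds a solution in time $\mathrm{poly}(N)T$.

**Lemma 2.1.** *Suppose that AS1 and AS2 hold. Then there is no $\delta>0$ for which a randomized algorithm solves LINE with probability at least $2/3$ in time $\mathrm{poly}(N)T^{1-\delta}$.*

The proof uses the punctured-program method of Sahai and Waters (2014). The idea of protecting a long computation cryptographically to obtain a fine-grained bound appears in Bitansky et al. (2016).

*Proof.* A pseudorandom generator yields puncturable pseudorandom functions $\mathsf F_K$ with $\kappa$-bit values (see Sahai and Waters (2014)). That is, for any fixed input $w$, there is a punctured key that evaluates $\mathsf F_K$ away from $w$, and given which $\mathsf F_K(w)$ is indistinguishable from uniform.

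Suppose that the algorithm exists, and consider a CNF formula of bounded width on $\nu$ variables. Let $T=2^\nu$ and $\kappa=\lceil T^\eta\rceil$, for a small constant $\eta>0$. Number the assignments from $0$. Let $b_t=1$ if an assignment with number less than $t$ satisfies the formula, and $b_t=0$ otherwise.

Define a program $\Pi_0$ on states $(t,b,\sigma)$. It accepts if $t\le T$, $(t,b)\ne(0,1)$ and $\sigma=\mathsf F_K(t,b)$. If it accepts and $t<T$, it also returns $(t+1,b',\mathsf F_K(t+1,b'))$, where $b'=1$ exactly when $b=1$ or assignment $t$ is satisfying. In all other cases it returns a dummy successor. An obfuscation of $\Pi_0$ and the state $z_0=(0,0,\mathsf F_K(0,0))$ define an instance of LINE.

Let $\Pi_j$ reject, in addition, all states with $t\le j$ and $b\ne b_t$. Since $b_t$ is monotone in $t$, this needs only $O(\nu)$ further bits of data. Pad all programs in the proof to a common size $\mathrm{poly}(\kappa)$.

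We claim that the instances built from $\Pi_{j-1}$ and $\Pi_j$ are indistinguishable. Put $w=(j,1-b_j)$. The program $\Pi_{j-1}$ uses $\mathsf F_K(w)$ only in its acceptance test. Since $\mathsf G$ is injective, it is equivalent to a program that holds the punctured key and $Y=\mathsf G(\mathsf F_K(w))$, and tests $\mathsf G(\sigma)=Y$ at $w$. We may indistinguishably replace first $\mathsf F_K(w)$, and then $Y$, by a uniform string. With probability at least $1-2^{-\kappa}$ the new $Y$ lies outside the range of $\mathsf G$, and the program is then equivalent to $\Pi_j$. This proves the claim.

Because $T$ is polynomial in $\kappa$, the instances built from $\Pi_0$ and $\Pi_T$ are also indistinguishable. The only solution of the latter is $(T,b_T,\mathsf F_K(T,b_T))$. The supposed algorithm runs in time polynomial in $\kappa$, so it returns $b_T$ on the former with probability at least $2/3-o(1)$. This decides satisfiability in time $\mathrm{poly}(\kappa)T^{1-\delta}$. For $\eta$ small, independently of the clause width, this is $O(T^{1-\delta/2})$, contradicting AS1. $\square$

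Below, a *shallow* circuit has polynomial size, AND and NOT gates with unbounded fan-in, and depth at most an absolute constant. Binary addition and comparison have shallow circuits.

**Lemma 2.2.** *At the cost of multiplying $N$ and $T$ by $\mathrm{poly}(N)$, we may assume that $S$ and $V$ are shallow and that $D$ is a positive multiple of four.*

*Proof.* Give all gates fan-in at most two, and let $C$ be the circuit that computes $S(z)$ and then $V(S(z))$. Choose a power of two $W$, larger than the number of gates of $C$, such that $TW$ is a power of $16$.

A new state is a tuple $(z,i,w,w')$ with $0\le i<W$. Its stamp is $tW+i$, where $t$ is the stamp of $z$. It is valid if $w$ lists the gate values of an accepting computation of $V(z)$, and $w'$ lists the first $i$ gate values of $C(z)$ followed by zeros. These conditions can be checked gate by gate in parallel.

For $i<W-1$, the successor increments $i$ and fills in the next gate, if there is one. For $i=W-1$, it copies $S(z)$ and the computation of $V(S(z))$ from $w'$ into $(z,w)$, and resets $i$ and $w'$. Both circuits are shallow. A valid new state is determined by $(z,i)$, so each kind of solution gives an original solution of the same kind. $\square$

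## 3. A function whose critical points solve LINE

Fix an instance as in Lemma 2.2. We store checkpoints of the computation in the manner of a binary counter, a device related to that of Bennett (1989). As in the chain functions of Carmon et al. (2020), we arrange the signs of the forces so that they cannot cancel.

At each level $l=0,\dots,D-1$ there are two *registers*, a *carry* and a *digit*. Register $j$ has level $l(j)$ and holds a vector $v_j\in\mathbb R^k$.

Let $\omega$ be the nonincreasing $C^1$ function that equals $1$ on $[0,1/64]$, vanishes on $[1/16,\infty)$, and consists of two congruent parabolic arcs in between. The *occupancy* of $v\in\mathbb R^k$ is $o(v)=\omega(\mathrm{dist}(v,\{0,1\}^k)^2)$. Differentiation gives

$$\sqrt{\min[o(v),1-o(v)]}\le\|\nabla o(v)\|\le22. \tag{3.1}$$

Write $o_j=o(v_j)$. If $o_j>0$, then $v_j$ lies within $1/4$ of a unique state $z_j$, and $-\nabla o(v_j)$ is a nonnegative multiple of $v_j-z_j$.

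Fix also a compactly supported, piecewise quadratic $C^1$ function $\psi:\mathbb R\to[0,4]$ such that $|\psi'|\le1$, $\psi'\ge0$ on $(-\infty,2]$, and $\psi'=1$ on $[-1,2]$. Then

$$|u-\psi'(u)|<1\quad\text{implies}\quad\psi'(u)=1. \tag{3.2}$$

Set $K=2^{18}D^2k$. Our function is defined through a random experiment.

> **Algorithm 3.1: Scan of the registers**
>
> When a stamp is *requested* from register $j$, the register is *eligible* if $o_j>0$ and $z_j$ is valid with that stamp. An eligible register is accepted with probability $o_j$. Any other register is rejected.
>
> **Step 0.** Set $t=0$ and $z=z_0$.
>
> **Step 1.** For $l=D-1,\dots,0$:
>
> (a) Request $t+2^{l+1}$ from the carry at level $l$. If it is accepted, collect $(4l+4)K2^l$, offer its state to level $l+1$ (unless $l=D-1$), and stop.
>
> (b) Request $t+2^l$ from the digit at level $l$. If it is accepted, collect $(2l+2)K2^l$, replace $z$ by its state, and add $2^l$ to $t$.
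>
> **Step 2.** Offer $S(z)$ to level $0$.
>
> When a state $z'$ is *offered* to level $l$, the *recipient* $j$ is the digit at that level if this digit was rejected, and the carry otherwise. The scan collects the bonus $2^l\sum_i z'_i\psi(v_{j,i})$.

In every case the recipient was rejected during the scan, and the offered state has the stamp that was requested from the recipient. Let $\mathcal R(v)$ be the expected total amount collected, and define

$$\Phi(v)=\tfrac12\sum_j2^{l(j)}\|v_j\|^2-\mathcal R(v). \tag{3.3}$$

This function is $C^1$, because $z_j$ is locally constant on a neighborhood of the support of $o$.

**Lemma 3.1.** *Suppose that $\|2^{-l(j)}\nabla_{v_j}\Phi(v)\|\le1/32$ for every $j$. Then a solution of LINE can be found among $z_0$, the states nearest to the $v_j$, and their successors.*

*Proof.* A bonus at level $l$ lies in $[0,K2^l]$. By induction on $l$, the amount collected from the start of level $l$ onwards lies in $[0,(4l+6)K2^l]$. The base case $l=-1$ is Step 2.

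Rejecting the digit at level $l$ thus leaves at most $(2l+1)K2^l$ to collect, and rejecting the carry leaves at most $(4l+3)K2^l$. In both cases acceptance is better by at least $K2^l$ and by at most $6DK2^l$.

For fixed states and bonuses, $\mathcal R$ is affine in each $o_j$. Hence

$$2^{-l(j)}\nabla_{v_j}\Phi=v_j-p_j\odot\psi'(v_j)-\Gamma_j\nabla o(v_j),\qquad K\pi_j\le\Gamma_j\le6DK\pi_j. \tag{3.4}$$

Here $\pi_j$ is the probability that the scan reaches $j$ and finds it eligible. The vector $p_j\in[0,1]^k$ is the expectation of the offered state times the indicator that $j$ is the recipient. The product $\odot$ and the function $\psi'$ act componentwise.

Define the *main scan* as the one that accepts an eligible register exactly when $o_j\ge1/2$. We first show that the random scan differs from it with probability at most $\vartheta=32Dk/K^2$.

Proceed in scanning order. Suppose that $j$ is eligible in the main scan, and that the two scans agree before $j$ with probability at least $1/2$. Then $\Gamma_j\ge K/2$. Since $o_j>0$, all components of $\psi'(v_j)$ equal one, and (3.4) gives

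$$\Gamma_j\|\nabla o(v_j)\|\le\|v_j-p_j\|+\tfrac1{32}\le2\sqrt k.$$

By (3.1), $\min[o_j,1-o_j]\le16k/K^2$, and this bounds the probability of a first disagreement at $j$. A first disagreement cannot occur at an ineligible register. There are $2D$ registers and $\vartheta<1/2$, so the induction goes through.

If the main scan accepts the top carry, that register contains a valid state with stamp $T$. Otherwise the main scan offers a state $z'$ to a recipient $j$. If $z'$ is invalid, it was produced in Step 2 from a valid state with stamp less than $T$, and we have a solution.

Assume therefore that $z'$ is valid. We have $\|p_j-z'\|\le\vartheta\sqrt k\le1/32$. Moreover,

$$\|v_j-z'\|>1/8, \tag{3.5}$$

since otherwise $o_j=1$ and the main scan would have accepted $j$.

Suppose that $j$ is ineligible in the main scan. Then $\pi_j\le\vartheta$, so $\Gamma_j\|\nabla o(v_j)\|\le132DK\vartheta\le1/32$. Now (3.4) gives $\|v_j-z'\odot\psi'(v_j)\|\le3/32$. By (3.2), $z'\odot\psi'(v_j)=z'$, which contradicts (3.5).

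Thus $j$ is eligible, so $z_j$ is valid and has the same stamp as $z'$. If $z_j=z'$, then (3.4) gives $\|v_j-z'-\Gamma_j\nabla o(v_j)\|\le1/16$. The vector $-\Gamma_j\nabla o(v_j)$ is a nonnegative multiple of $v_j-z'$, and (3.5) is again contradicted. Hence $z_j\ne z'$, and these two states form a solution. $\square$

## 4. Reduction to quadratic constraints

We now introduce auxiliary variables so that the Lagrange multipliers compute the gradient of $\Phi$ by backpropagation. Fearnley et al. (2024) use such a mechanism for quadratic programs. We can afford only a polynomial loss of accuracy, and we must also exclude critical points of the penalty function that are far from feasibility. Both needs are met by circuits of bounded depth whose gates are the equations $(u+\mathrm i)q=1$, with $u$ real, $q$ complex and $\mathrm i^2=-1$.

### 4.1. Rational networks

A *network* on inputs $v$ consists of layers of gates $q_g=1/(u_g+\mathrm i)$, $g\ge1$. Each $u_g$ is an affine function, with rational coefficients, of $v$ and of the real and imaginary parts of gates in earlier layers. The output $u_0$ is such an affine function of the gates alone. By duplicating gates, we may assume that those feeding the output feed nothing else. The *size* $P\ge2$ bounds the number of inputs and gates, and the sum of the absolute values of all coefficients.

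Consider functions $G$ of $\mathrm{poly}(N)$ variables that are specified by the LINE instance. We call $G$ *tame* if two conditions hold. First, $|G|$ and $\|\nabla G\|$ are bounded by $\mathrm{poly}(N)$. Second, given $\theta\in(0,1)$, one can construct a network whose output $\widehat G$ satisfies

$$|\widehat G(v)-G(v)|+\|\nabla\widehat G(v)-\nabla G(v)\|\le\theta\quad\text{for all }v,$$

with size and construction time $\mathrm{poly}(N,1/\theta)$, and with depth bounded independently of $N$ and $\theta$.

A function $h:\mathbb R\to\mathbb R$ is *admissible with bound* $B\ge1$ if it is computable to any precision in polynomial time, equals one constant outside $[-B,B]$, and $|h|$, $|h'|$ and the Lipschitz constant of $h'$ are at most $B$.

**Lemma 4.1.** *The following functions are tame:*

(i) *$h(G)$, where $h$ is admissible with bound $\mathrm{poly}(N)$, and $G$ is tame or is a coordinate;*

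(ii) *affine combinations of polynomially many tame functions, with polynomially bounded rational coefficients;*

(iii) *products of polynomially many tame functions with values in $[0,1]$.*

*In (ii) and (iii), the bounds in the definition of tameness are understood to be uniform over the given functions.*

*Proof.* For (i), subtract a constant so that $h$ has compact support, and convolve $h$ with the Poisson kernel

$$\frac{\nu}{\pi(u^2+\nu^2)}=-\frac1{\pi\nu}\,\mathrm{Im}\,\frac1{u/\nu+\mathrm i},\qquad 0<\nu<1.$$

Splitting the integral at $|u|=\sqrt\nu$ shows that $h$ and $h'$ change by at most $3B\sqrt\nu$, uniformly on $\mathbb R$. Replacing the integral by a Riemann sum of mesh $\Delta$ changes the value and the derivative by a further $O(B^2\Delta\nu^{-3})$. After its coefficients are rounded, this sum is one layer of gates. It attains any accuracy $\theta'$ with size $\mathrm{poly}(B,1/\theta')$. Since $h'$ is Lipschitz continuous, composing it with a sufficiently accurate network for $G$ proves (i).

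Part (ii) is immediate. For (iii), with $m$ factors and $0<\delta\le1/m$, we use

$$\prod_j(G_j+\delta)=\exp\sum_j\log(G_j+\delta).$$

The left-hand side differs from $\prod_jG_j$ by at most $\mathrm{poly}(N)\delta$ in value and gradient. The logarithm is needed on $[\delta,2]$ and the exponential on $[m\log\delta,1]$. Both extend to admissible functions with bound $\mathrm{poly}(m,1/\delta)$. The construction in (i) therefore adds two layers, and we take $\delta=\theta/\mathrm{poly}(N)$. $\square$

**Lemma 4.2.** *We have $-\mathcal R=\sum_{l=0}^{D-1}2^lG_l$, where each $G_l$ is tame and depends only on the registers of level at least $l$.*

*Proof.* The occupancy is tame, because $o(v)=\omega(\sum_ih(v_i))$. Here $h$ is a fixed admissible function that equals $\mathrm{dist}(\cdot,\{0,1\})^2$ where this is at most $1/16$, and is at least $1/16$ elsewhere. Extend $z_j$ to all $v_j$ by applying to each coordinate a fixed admissible function with values in $[0,1]$, equal to $0$ on $[-1/3,1/3]$ and to $1$ on $[2/3,4/3]$.

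Evaluate shallow circuits on these extended states by using products for AND and $1-u$ for NOT. By Lemma 4.1 the results are tame and lie in $[0,1]$. They are correct on Boolean inputs.

Consider the event that register $j$ is accepted. The stamp of $z_j$ determines the value of $t$ at that moment. The binary digits of $t$ determine which earlier digits were accepted, and all earlier carries were rejected. The stamps requested earlier are determined too. The probability of the event is therefore

$$o_jX\prod_{j'\text{ before }j}\big[Y_{j'}\,o_{j'}Z_{j'}+(1-Y_{j'})(1-o_{j'}Z_{j'})\big]. \tag{4.1}$$

The predicate $X(z_j)$ says that $z_j$ is valid with a stamp that can be requested from $j$. The predicate $Y_{j'}(z_j)$ says that $j'$ must have been accepted. The predicate $Z_{j'}(z_j,z_{j'})$ says that $z_{j'}$ is valid with the requested stamp. All three have shallow circuits. The formula is exact for every $v$, since an extended state is Boolean whenever its occupancy is positive. It is tame by Lemma 4.1.

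The reward for accepting $j$ is $2^{l(j)}$ times a polynomially bounded constant. If $j$ is a carry, its state also determines the recipient. The expected bonus is then $2^{l(j)}$ times a tame function of registers of level at least $l(j)$. We assign these terms to $G_{l(j)}$.

Finally, split the event that Step 2 is reached according to the last accepted digit, if there is one. Each part has a probability of the form (4.1), with the product extended over the later registers. If nothing is accepted, the factor $o_jX$ is absent and $z_0$ replaces $z_j$. The offered state and the recipient are given by shallow circuits. We assign this expected bonus to $G_0$. $\square$

### 4.2. Gates as constraints

**Lemma 4.3.** *Let $G$ be tame and $\theta=1/128$. In time $\mathrm{poly}(N)$ one can construct an affine function $L(q)$, a quadratic map $E(v,q)$, a rational vector $q^0$ with $E(0,q^0)=0$, and an integer $Q\le\mathrm{poly}(N)$ with the following properties. All coefficients and the entries of $q^0$ are polynomially bounded. For any $(v,q,\lambda,y)$, put*

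$$\mathcal L=\tfrac12\lambda L(q)^2+\langle y,E(v,q)\rangle,\qquad\tau=\|\nabla_q\mathcal L\|.$$

(i) *If $\|E(v,q)\|\le1/Q$, then $\|y\|\le Q(|\lambda|+\tau)$ and $\|\nabla_v\mathcal L-\lambda\nabla G(v)\|\le\theta|\lambda|+Q\tau$.*

(ii) *If $y=wE(v,q)$ for some $w\ge1$, and $|\lambda|+\tau\le1/Q$, then $\|y\|\le Q(|\lambda|+\tau)$.*

*Proof.* Take a network for $G$ with accuracy $\theta/3$, size $P$ and depth $d=O(1)$. Regard its gates as free variables in $\mathbb C\simeq\mathbb R^2$, and set

$$E_g=(u_g+\mathrm i)q_g-1,\qquad L=\Lambda+u_0/\Lambda,$$

where the integer $\Lambda\ge4P$ is chosen below. Let $q^0$ be the exact gate values at $v=0$. They have modulus at most one, and polynomial bit length because the depth is bounded.

Put $\beta_0=\mu=\lambda(1+u_0/\Lambda^2)$ and $\beta_g=\mathrm{Re}(\bar y_gq_g)$. Then

$$\nabla_{q_g}\mathcal L=(u_g-\mathrm i)y_g+\sum_h\beta_h\nabla_{q_g}u_h,\qquad\nabla_v\mathcal L=\sum_h\beta_h\nabla_vu_h. \tag{4.2}$$

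The first sum involves only the output and later layers. Since $|u_g\pm\mathrm i|\ge1$, at every point we have

$$|q_g|\le1+|E_g|,\qquad |y_g|\le\tau+P\max_{h\text{ fed by }g}|\beta_h|. \tag{4.3}$$

Backward induction over the layers gives

$$|y_g|\le(3P)^d(|\mu|+\tau),\quad\text{provided }|E_h|\le1\text{ in all layers after that of }g. \tag{4.4}$$

For (i), let $e=\|E\|\le1$. Then $|u_0|\le2P$ and $|\mu-\lambda|\le2P|\lambda|/\Lambda^2$, so (4.4) gives the bound on $y$.

Let $q^*$ and $u^*$ be the exact network values at $v$. Let $y^*$ and $\beta^*$ make the first expression in (4.2) vanish at $q^*$, with $\beta_0^*=\mu$. The chain rule gives $\sum_h\beta_h^*\nabla_vu_h=\mu\nabla\widehat G(v)$.

The functions $u\mapsto1/(u\pm\mathrm i)$ are bounded by one and are $1$-Lipschitz. Thus $|q_g-q_g^*|\le e+|u_g-u_g^*|$, and forward induction bounds all these differences by $P^{O(1)}e$. Now solve (4.2) for $y_g$ and subtract the corresponding formula for $y_g^*$. Backward induction gives $|\beta_g-\beta_g^*|\le P^{O(1)}(|\mu|e+\tau)$. Since $\|\nabla\widehat G\|\le P^{O(1)}$, it follows that

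$$\|\nabla_v\mathcal L-\lambda\nabla G\|\le\tfrac13\theta|\lambda|+P^{O(1)}\big(|\lambda|\Lambda^{-2}+|\lambda|e+\tau\big).$$

Taking $\Lambda$ and $Q$ to be sufficiently large powers of $P$ proves (i).

For (ii), we have $|E_g|\le|y_g|$. Applying (4.3) to the gates that feed the output gives $|u_0|\le P(2+P|\mu|)$. Hence $|\mu|\le|\lambda|(9/8+|\mu|/16)$, and so $|\mu|\le2|\lambda|$. If $Q\ge2(3P)^d$, the right-hand side of (4.4) is at most one. Starting from the last layer, (4.4) therefore gives $|E_g|\le|y_g|\le1$, which supplies its own proviso for the next layer. Thus (4.4) holds for every gate, and (ii) follows once $Q\ge2P(3P)^d$. $\square$

Apply this lemma to each $G_l$, with a common $Q$, to obtain $L_l$, $E_l$ and a separate vector of variables $q_l$. Define

$$\hat f=\tfrac12\sum_j2^{l(j)}\|v_j\|^2+\tfrac12\sum_l2^lL_l(q_l)^2,\qquad\hat c=\big(2^lE_l(v,q_l)\big)_{l=0}^{D-1}.$$

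We regard these as functions of the vector $\xi$ with blocks $2^{l(j)}v_j$ and $2^l(q_l-q_l^0)$. Then $\hat c(0)=0$. Since $2^l$ is a sum of at most two integer squares, $\hat f=\frac12\|\hat A\xi-\hat b\|^2$ with rational data. Let $\hat J$ be the Jacobian of $\hat c$.

**Lemma 4.4.** *There is an integer $M\le\mathrm{poly}(N)$ such that the coefficient vectors of $\hat A$ and $\hat c$ have norm at most $M$, $\|\hat b\|\le M\sqrt T$, and the following hold.*

(i) *If $\|\hat c(\xi)\|\le1/M$ and $\|\lambda\nabla\hat f(\xi)+\hat J(\xi)^Ty\|\le\|(\lambda,y)\|/M$ for some $(\lambda,y)\ne0$, then a solution of LINE can be computed from $\xi$ in polynomial time.*

(ii) *If $\tau=\|\lambda\nabla\hat f(\xi)+\hat J(\xi)^T\hat c(\xi)\|$ satisfies $|\lambda|+\tau\le1/M^2$, then $\|\hat c(\xi)\|\le1/M$.*

*Proof.* By Lemma 4.2, every variable in $E_l$ has been scaled by at least $2^l$. This cancels the factor $2^l$ in $\hat c$, and the bounds on the data follow. Enlarge $M$ so that $M\ge768DQ^2$.

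The Lagrangian is $\frac12\lambda\sum_j2^{l(j)}\|v_j\|^2+\sum_l2^l\mathcal L_l$, with $\mathcal L_l$ as in Lemma 4.3. Its gradient with respect to $\xi$ has the blocks

$$\nabla_{q_l}\mathcal L_l\qquad\text{and}\qquad\lambda v_j+\sum_{l\le l(j)}2^{l-l(j)}\nabla_{v_j}\mathcal L_l. \tag{4.5}$$

Let $\tau$ be the norm of this gradient.

In case (i), Lemma 4.3(i) gives $\|(\lambda,y)\|\le2DQ(|\lambda|+\tau)$. Together with the hypothesis, this yields $\tau\le4DQ|\lambda|/M$ and $\lambda\ne0$. The second block in (4.5) differs from $\lambda2^{-l(j)}\nabla_{v_j}\Phi$ by at most $2(\theta|\lambda|+Q\tau)$. Hence

$$\|2^{-l(j)}\nabla_{v_j}\Phi\|\le2\theta+12DQ^2/M\le1/32,$$

and Lemma 3.1 applies.

In case (ii), the multipliers are $y_l=2^lE_l$. Lemma 4.3(ii) gives $\|\hat c\|=\|y\|\le DQ/M^2\le1/M$. $\square$

### 4.3. The lower bounds

It remains to choose the scale. The next result does not use AS1 or AS2.

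**Theorem 4.5.** *Either LINE has a bounded-error randomized algorithm with running time $\mathrm{poly}(N)T^{1-\delta}$ for some $\delta>0$, or*

$$\gamma_{\rm LS}\ge\tfrac43,\qquad\gamma_{\rm KKT}(a)\ge\min\left[1+\tfrac a2,\,2\right]\quad(a>0),\qquad\gamma_{\rm TF}(a)\ge\tfrac{4+a}3\quad(0<a\le2).$$

*Proof.* For a rational $s\in[T^{-1/2},1]$, put $x=s\xi$ and

$$Ax-b=\frac{\hat A\xi-\hat b}{2M\sqrt T},\qquad c(x)=\frac{s^2}{2M}\hat c(\xi).$$

This is a normalized instance of (2.2). With $\beta=1/(2MTs^2)\le1$, we have

$$\lambda\nabla f+J^Ty=\frac s{2M}\big[\beta\lambda\nabla\hat f+\hat J^Ty\big], \tag{4.6}$$

$$\lambda\nabla f+J^Tc=\frac{s^3}{4M^2}\Big[\frac\lambda{Ts^4}\nabla\hat f+\hat J^T\hat c\Big]. \tag{4.7}$$

Let $\gamma\le2$ be the lower bound to be proved. In each case we choose $\epsilon$ with $\epsilon^{-\gamma}\le\mathrm{poly}(N)T$ such that every acceptable point solves LINE. The instance has length $\mathrm{poly}(N)$. An algorithm with exponent $\gamma'<\gamma$ therefore solves LINE in time $\mathrm{poly}(N)T^{\gamma'/\gamma}$.

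*The test (2.1).* Take $s=T^{-1/4}$ and $r=((Ax-b)/(2M),\,c)$. Let $\epsilon$ be the largest power of two not exceeding $s^3/(16M^5)$. Then $\nabla\phi$ is given by (4.7) with $\lambda=1/(4M^2)$ and $Ts^4=1$. If (2.1) holds, the bracket has norm $\tau\le\lambda/M$. Lemma 4.4(ii) gives $\|\hat c\|\le1/M$, and Lemma 4.4(i) applies with $y=\hat c$.

*The tests (2.3) and (2.4).* Let $\epsilon$ be the largest permitted tolerance such that

$$\epsilon^\gamma\le\frac1{(2M)^6T}\quad\text{and}\quad2M^2\epsilon^a\le1,\qquad\text{and set}\quad s=\min\Big[1,\frac1{4M^3\epsilon T}\Big].$$

Since $\epsilon^2\le\epsilon^\gamma$, we have $s\ge T^{-1/2}$. Both tests imply (2.3), and (4.6) then gives

$$\|\beta\lambda\nabla\hat f+\hat J^Ty\|\le4M^2\epsilon sT\,\|(\beta\lambda,y)\|\le\|(\beta\lambda,y)\|/M.$$

By Lemma 4.4(i), it suffices to show that $\|\hat c\|\le1/M$.

For (2.3), this follows from $2M^2\epsilon_p\le s^2$. That inequality is clear if $s=1$. Otherwise it reads $32M^8\epsilon^{2+a}T^2\le1$, and it holds because $2+a\ge2\gamma$.

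For (2.4), we have $2M^2\epsilon_p\le Ts^4$. Again this is clear if $s=1$. Otherwise it reads $512M^{14}\epsilon^{4+a}T^3\le1$, and it holds because $4+a=3\gamma$. Apply (4.7) with $\lambda=f(x)-t$. In the bracket, the coefficient of $\nabla\hat f$ has absolute value at most $\epsilon_p/(Ts^4)\le1/(2M^2)$. The norm of the bracket is at most $4M^2\epsilon\epsilon_p/s^3\le1/(2M^3)$. Lemma 4.4(ii) now gives $\|\hat c\|\le1/M$. $\square$

The constrained instances have a convex objective. Their constraint gradients are linearly independent everywhere, since the Jacobian with respect to the gates is block triangular with invertible diagonal blocks. This independence weakens as $\epsilon$ tends to zero. There is thus no conflict with $O(\epsilon^{-3/2})$ bounds for uniformly regular problems, such as that of Dimou and O'Neill (2026).

## 5. Matching algorithms

The exponent $4/3$ is due to Hinder (2018), and the exponent $2$ is familiar for first-order methods (Cartis, Gould, and Toint (2014)). We give short deterministic proofs for our tests and cost model. The use of a large third derivative to obtain descent follows Anandkumar and Ge (2016).

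**Lemma 5.1.** *There is an absolute constant $\kappa_0>0$ with the following property. Given a rational polynomial $\varphi$ of degree at most four on $\mathbb R^n$, with $\|\nabla^4\varphi\|\le1$, one can compute in polynomial time a vector $h$ such that $\|h\|\le1$ and either*

(a) *$\varphi(h)\le\varphi(0)-\kappa_0n^{-4}$, or*

(b) *$\|\nabla\varphi(h)\|\le1$ and $|\varphi(h)-\varphi(0)|\le1/100$.*

*Proof.* Let $H=\nabla^2\varphi(0)$. If $H+I$ is not positive semidefinite, symmetric elimination gives a rational $h$ with $h^THh<-\|h\|^2$ and $1/2\le\|h\|\le1$. The average of $\varphi(h)$ and $\varphi(-h)$ is then less than $\varphi(0)-1/10$, which gives (a).

Otherwise, an $LDL^T$ factorization and scaling by powers of two give a rational $U$ with $\frac14I\preceq U^T(H+2I)U\preceq I$. In particular $\|U\|\le1$. Define

$$\Psi(w)=\varphi(Uw)-\varphi(0)+\|Uw\|^2.$$

On the unit ball, the even part of $\Psi$ is at most $0.55\|w\|^2$. Write its odd part as $\Omega(w)=g^Tw+\frac16C[w]^3$. Put $\rho=1/(250n^2)$ and $\zeta=\rho/32$.

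If $\|g\|\ge\zeta$, choose a positive multiple $w$ of $g$ with $\zeta/20\le\|w\|\le\zeta/10$. Since $8\Omega(w)-\Omega(2w)=6g^Tw$, one of the points $\pm w,\pm2w$ has $\Omega\le-\frac23\zeta\|w\|$. There $\Psi\le-\zeta^2/50$, which gives (a).

Suppose next that $\|g\|<\zeta$ and that some entry satisfies $|C_{ijk}|\ge27$. The polarization identity

$$48\,C_{ijk}=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,C[\sigma_1e_i+\sigma_2e_j+\sigma_3e_k]^3$$

gives a point $w=(\pm e_i\pm e_j\pm e_k)/3$ with $C[w]^3\le-6$. Then $\Psi(w)\le-0.4$, and (a) holds again.

In the remaining case, $\|C\|\le27n^{3/2}$, so $\frac18I\preceq\nabla^2\Psi\preceq\frac98I$ on the ball of radius $\rho$. This ball contains a stationary point of $\Psi$ of norm at most $\rho/4$. Gradient descent from $0$ with unit steps approaches it at the rate $7/8$. Polynomially many steps, rounded to polynomial precision, yield a point with $\|w\|\le\rho$ and $\|U^{-T}\nabla\Psi(w)\|\le1/2$. Since $\nabla\varphi(Uw)=U^{-T}\nabla\Psi(w)-2Uw$, the vector $h=Uw$ satisfies (b). $\square$

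**Lemma 5.2.** *Deterministic algorithms satisfy (2.1) in time $\mathrm{poly}(\ell)\,\epsilon^{-4/3}$, and (2.3) in time $\mathrm{poly}(\ell)\,\epsilon_d^{-2}$. If $\epsilon_p\ge\epsilon_d^2$, a deterministic algorithm satisfies (2.4) in time $\mathrm{poly}(\ell)\,\epsilon_p^{-1/3}\epsilon_d^{-4/3}$.*

*Proof.* All iterates below have norm at most $2^{\mathrm{poly}(\ell)}$, and each decrease has a margin of at least $2^{-\mathrm{poly}(\ell)}$. We may therefore round intermediate iterates to a fixed grid of mesh $2^{-\mathrm{poly}(\ell)}$, so that each iteration costs $\mathrm{poly}(\ell)$. By normalization, the quadratic parts of $r$ and of $F=(f,c)$ have norm at most $\|h\|^2$ at $h$.

*The test (2.1).* We have $\|\nabla^4\phi\|\le12$. Let $s$ be the largest power of two with $12s^3\le\epsilon$. Starting from $x=0$, apply Lemma 5.1 to $\varphi(h)=\phi(x+sh)/(12s^4)$ and move to $x+sh$. Outcome (b) gives (2.1). Since $\phi(0)\le1/2$ and $\phi\ge0$, outcome (a) occurs $O(n^4s^{-4})$ times.

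*The test (2.4).* Use the same iteration for $\phi=\frac12\|r(\cdot,t)\|^2$, with $s$ the largest power of two such that $12s^3\le\epsilon_p\epsilon_d/2$. Start with $x=0$ and $t=f(0)$. Before each iteration, lower $t$ in steps of $0.3\epsilon_p$ for as long as $\|r(x,t)\|<0.6\epsilon_p$. Each iteration then starts with $0.6\epsilon_p\le\|r\|\le0.9\epsilon_p$.

Since $\epsilon_d^2\le\epsilon_p$, outcome (b) changes $\|r\|^2$ by at most $0.24s^4\le\epsilon_p^2/100$. It therefore gives (2.4). Since $f\ge0$, we always have $t\ge-\epsilon_p$. The target is thus lowered $O(1/\epsilon_p)$ times, and each lowering adds at most $\epsilon_p^2$ to $\phi$. Outcome (a) consequently occurs $O(n^4\epsilon_ps^{-4})$ times.

*The test (2.3).* Let $\sigma(x)=\min_{\|y\|=1}\|F'(x)^Ty\|$, so that the second part of (2.3) reads $\sigma(x)\le\epsilon_d$. This function is $2$-Lipschitz and can be compared with a rational number in polynomial time. If $\sigma(0)\le\epsilon_d$, stop.

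Otherwise put $\Delta=\epsilon_d^2/400$. While $\sigma(x)>3\epsilon_d/4$, take the minimum-norm step solving $F'(x)h=-(\Delta,c(x))$. If $\|c(x)\|\le\Delta/2$, then $\|h\|\le\epsilon_d/200$ and the linearization error is at most $\Delta/100$. The bound on $c$ is thus preserved, and $f$ falls by at least $\Delta/2$. After $O(\epsilon_d^{-2})$ steps, the loop ends with $0.7\epsilon_d\le\sigma(x)\le0.75\epsilon_d$.

Now take minimum-norm steps solving $F'(x)h=-(0,c(x))$ until $\|c\|\le\epsilon_p$. While $\sigma\ge\epsilon_d/2$, each step has length at most $2\|c\|/\epsilon_d$ and at least halves $\|c\|$. The total displacement is at most $\epsilon_d/100$, so $\sigma$ stays in $[\epsilon_d/2,\epsilon_d]$. Only $O(\log(1/\epsilon_p))$ such steps are needed. $\square$

Since (2.4) implies (2.3), our main result follows from Lemma 2.1, Theorem 4.5 and Lemma 5.2.

**Theorem 5.3.** *Suppose that AS1 and AS2 hold. Then, for the normalized quadratic problems of section 2.1 and rational $a$,*

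$$\gamma_{\rm LS}=\frac43,\qquad\gamma_{\rm TF}(a)=\frac{4+a}3\quad(0<a\le2),\qquad\gamma_{\rm KKT}(a)=2\quad(a\ge2).$$

*Moreover, $1+a/2\le\gamma_{\rm KKT}(a)\le(4+a)/3$ for $0<a<2$. The upper bounds are attained by deterministic algorithms and do not require AS1 or AS2.*

## 6. Conclusions and perspectives

Under AS1 and AS2, quadratic equality constraints raise the running-time exponent of least-squares problems from $4/3$ to $2$ when accurate feasibility is required. Even with equal primal and dual tolerances, the exponent is at least $3/2$ for the scaled KKT test, and it is $5/3$ for the target-following test. The lower bounds extend to any class that contains our problems, including explicit nonlinear programs with additional inequality or convex constraints.

The result also limits high-order methods without constraints. On (2.1), the method of Birgin et al. (2017) of order $p\ge4$ takes $O(\epsilon^{-1-1/p})$ iterations. Under AS1 and AS2, no implementation can therefore guarantee a cost per iteration of $\mathrm{poly}(\ell)\epsilon^{-\delta}$ with $\delta<1/3-1/p$. Whatever the method gains in the exponent beyond order three, it loses in its subproblems.

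We have not determined the exponent of the scaled KKT test for $0<a<2$. At $a=3/2$ it lies between $7/4$ and $11/6$. Our upper bounds are also restricted to quadratic data and equality constraints, and we do not know whether adding simple bounds raises the exponent of the target-following test. Finally, the algorithms of section 5 serve only to establish sharpness, and no attempt has been made to reduce their dependence on the dimension.
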